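\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spr}{spr}

\begin{document}

\title{Exact Limits of Static Feedback for Convergence of Disturbed Strict Feedback Systems, and Recovery With Observer Driven Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contraction analysis of dynamic surface control (DSC) places the disturbed trajectories in a tube. This paper asks when they can also be made to converge to each other. The plant is a known smooth strict feedback system with measured state. Every equation carries a bounded disturbance whose bound is unknown. For time invariant $C^1$ static feedback we obtain two exact criteria. The Floquet exponents of the periodic responses can be kept bounded above if and only if the virtual control coefficients are constant and the unmatched drift is one-sided Lipschitz in some norm. Every convergence rate can be assigned if and only if, in addition, the Jacobian of this drift satisfies an explicit inequality. For odd plants and zero reference, both obstructions apply to disturbance observer based DSC with any odd tuning functions, filter parameter and observer gain. We then construct, for every plant of order $n$, a controller with $n+1$ states which attains any prescribed rate under all bounded disturbances. It needs no growth condition, and it uses the disturbance estimate to set its gains.
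\end{abstract}

\section{Introduction}
\IEEEPARstart{B}{ackstepping} stabilizes strict feedback systems through a chain of virtual controls \cite{kkk}. Dynamic surface control filters these controls instead of differentiating them \cite{swaroop,pan}. Rayguru and Kar \cite{rk} add a disturbance observer to DSC and study the loop by contraction theory \cite{ls}. In their analysis the undisturbed reduced system is contracting, and the disturbed trajectories stay in a tube around its solutions, within given compact sets. A tube says nothing about the motion inside it. The natural improvement is that the disturbed loop itself should forget its initial state, so that each disturbance produces a single, exponentially stable response. This property is called convergence \cite{pavlov}.

Backstepping designs for contraction, convergence and incremental stability are given in \cite{jl,pavlov,zt,zwm}. As far as we know, the designs which cover general strict feedback plants take the external input to be matched or available to the controller. For unknown unmatched disturbances, nonlinear damping \cite{kkk} and dynamic gains \cite{kak} give boundedness and practical regulation, but do not compare two disturbed trajectories. The closest negative result is due to Duvall and Sontag \cite{ds}. They exhibit an exponentially stable system which does not entrain, and show that a Riemannian metric which is contracting for all constant additive inputs must be constant. This leaves open what feedback can achieve, and what happens when the metric may depend on the disturbance.

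This paper determines the plants for which static feedback can bound the Floquet exponents (Theorem 1) and those for which it can assign every rate (Theorem 2). No metric is assumed. For example, let
\[
\dot x_1=x_1^3+x_2+d_1,\qquad \dot x_2=u+d_2 .
\]
Every $C^1$ law $u=\kappa(x)$ has periodic responses with arbitrarily large Floquet exponents. So does the controller of \cite{rk} with zero reference and any odd tuning functions. The destabilizing disturbances depend on the controller and may be large and fast. Theorem 3 shows that a convergent controller for such a plant must contain a rectifying state. Theorem 4 shows that one gain state, added to the observer of \cite{rk}, makes every smooth strict feedback plant convergent at any prescribed rate. A need for nonlinear dynamic feedback arises in a different problem, robust stabilization of discrete time linear systems, in \cite{shv}.

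Three tools are borrowed. They are invariant norms for matrix semigroups \cite{bw,elsner}, the successive choice of high gains in semiglobal backstepping \cite{tp}, and dynamic scaling \cite{praly}.

We write $|\cdot|$ for the Euclidean norm and its induced norm, $\|\cdot\|$ for other norms, $\spr$ for the spectral radius and $e_i$ for the standard basis vectors. The subspace of vectors whose first $i$ entries vanish is $Z_i$, and $\partial_j=\partial/\partial x_j$.

\subsection{Prerequisites From Contraction Theory}
The matrix measure of a norm is $\rho(A)=\lim_{t\downarrow0}(\|I+tA\|-1)/t$. It is convex and positively homogeneous, it bounds the real parts of the eigenvalues, and
\[
\|e^{tA}\|\le e^{t\rho(A)},\qquad \|(sI-A)^{-1}\|\le (s-\rho(A))^{-1}
\]
for $t\ge0$ and $s>\rho(A)$ \cite{dv}. In particular, a nilpotent matrix with $\rho(A)\le0$ is zero. Consider a system with state $X$ and input $d$.

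\emph{Definition-1}: The system is \emph{convergent with rate} $\lambda>0$ if for every $B$ there is a $C$ with the following property. For any measurable $d$ with $\sup|d|\le B$, any two solutions with $|X(t_0)|,|\bar X(t_0)|\le B$ exist for $t\ge t_0$, are bounded by $C$, and satisfy
\begin{equation}\label{conv}
|X(t)-\bar X(t)|\le Ce^{-\lambda(t-t_0)}|X(t_0)-\bar X(t_0)|.
\end{equation}

\emph{Definition-2}: For a time invariant system, the \emph{worst exponent} $\Lambda$ is the supremum of $T^{-1}\ln\spr M$ over all $T>0$, all $T$-periodic $C^1$ inputs and all $T$-periodic solutions. Here $M$ is the monodromy matrix of the solution.

Convergence with rate $\lambda$ implies $\Lambda\le-\lambda$. If $\Lambda>0$, some response is exponentially unstable. The system is then not contracting in any metric which is bounded above and below along that response, even one depending on time and on $d$.

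We say that a family $\mathcal A$ of real square matrices has \emph{growth at most} $\omega$ if, for all finite choices of $J_i\in\mathcal A$ and $t_i\ge0$,
\begin{equation}\label{growth}
\spr\big(e^{t_jJ_j}\cdots e^{t_1J_1}\big)\le e^{\omega(t_1+\dots+t_j)}.
\end{equation}
The next lemma is classical \cite{bw,elsner}. Its short proof is included.

\emph{Lemma-1}: Let $\mathcal A$ have growth at most $\omega$, and let $0=V_0\subset V_1\subset\cdots$ be a maximal chain of common invariant subspaces. Each $V_j/V_{j-1}$ has a norm in which the maps induced by $\mathcal A$ have measure at most $\omega$.

\textbf{Proof:} Let $\mathcal S$ be the semigroup generated on the quotient by the maps $e^{t(J-\omega I)}$, $t\ge0$. It is irreducible and has bounded traces. If it is unbounded, normalized elements accumulate at some $Q\ne0$ in the algebra $\operatorname{span}\mathcal S$, and $\operatorname{tr}(AQ)=0$ for every $A$ in that algebra. All powers of $AQ$ then have zero trace, so $AQ$ is nilpotent. But if $Qv\neq0$, irreducibility gives an $A$ with $AQv=v$. Hence $\mathcal S$ is bounded, and $\sup_{A\in\mathcal S}|Av|$ is the required norm. $\diamond$

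\section{System Description}
The plant has order $n\ge2$ and the form used in \cite{rk},
\begin{equation}\label{plant}
\dot x_i=f_i(x_1,\dots,x_i)+b_i(x_1,\dots,x_i)x_{i+1}+d_i
\end{equation}
for $1\le i\le n$, with $x_{n+1}=u$. We abbreviate it as $\dot x=P(x,u)+d$.

\emph{Assumption 1}: The functions $f_i,b_i$ are smooth and known, $b_i>0$, and $x$ is measured.

\emph{Assumption 2}: The disturbance $d$ is bounded and unmeasured. The reference $x_d$ for $x_1$ and its derivative are bounded and available. None of the bounds is known.

Both assumptions hold throughout. For the lower bounds the reference is constant, and a controller is any $C^1$ system
\begin{equation}\label{ctrl}
\dot\eta=g(x,\eta),\qquad u=\kappa(x,\eta),\qquad \eta\in\R^q .
\end{equation}
The closed loop is $\dot X=F(X)+(d,0)$ with $X=(x,\eta)$. A point $(x_0,\eta_0)$ is \emph{regular} if $g$ vanishes and $DF$ is invertible there. The controller is \emph{static} if $q=0$. It is \emph{symmetric} if $F(-X)=-F(X)$ and the origin is regular.

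Let $L(x)=(\partial_jf_i)_{i,j\le n-1}$ be the Jacobian of the unmatched drift. It is lower triangular. Two conditions on the plant will decide the problem.

\emph{Condition C1}: The coefficients $b_1,\dots,b_{n-1}$ are constant, and $\sup_x\rho(L(x))<\infty$ for some norm on $\R^{n-1}$.

\emph{Condition C2}: The coefficients $b_1,\dots,b_{n-1}$ are constant, and for some $c>0$ and all $x$,
\begin{equation}\label{C2}
|\partial_jf_i|\le c\,(c-\partial_lf_l),\qquad 1\le l\le j\le i\le n-1 .
\end{equation}

Thus C2 allows a large entry in column $j$ only where each of the first $j$ equations is comparably damped. For $n=2$, both conditions say that $b_1$ is constant and $\sup f_1'<\infty$.

\section{Dynamic Surface Control}
Let $\mu>0$, and let $\chi_i$ be smooth tuning functions with $\chi_i'>0$. The law of \cite{rk} is $u=\alpha_{n+1}$, where
\begin{equation}\label{dsc}
\begin{split}
&z_i=x_i-\alpha_{if},\qquad \alpha_{1f}=x_d,\qquad z_0=0,\\
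&b_i\alpha_{i+1}=-f_i-\chi_i(z_i)-b_{i-1}z_{i-1}+\dot\alpha_{if}-\hat d_i,\\
&\mu\dot\alpha_{if}=\alpha_i-\alpha_{if}\qquad(2\le i\le n).
\end{split}
\end{equation}

\subsection{Disturbance Observer}
We realize the estimate, with gain $k>0$, as
\begin{equation}\label{obs}
\dot w=P(x,u)+k\tilde x,\qquad \tilde x=x-w,\qquad \hat d=k\tilde x .
\end{equation}
Then $\dot{\tilde x}=-k\tilde x+d$, which gives the estimator dynamics $\dot{\hat d}=-k(\hat d-d)$ of \cite{rk}. Call the plant \emph{odd} if every $f_i$ is odd and every $b_i$ is even.

\emph{Lemma-2}: For an odd plant, odd $\chi_i$ and $x_d=0$, the controller \eqref{dsc}, \eqref{obs} is symmetric for all $\mu,k>0$.

\textbf{Proof:} Oddness of $F$ follows recursively from \eqref{dsc}. Put $\tilde\alpha_i=\alpha_{if}-\alpha_i$. The variables $(z,\tilde\alpha,\hat d)$ are coordinates, since they determine $x_1,\alpha_{2f},x_2,\dots,x_n,w$ smoothly in that order. For $d=0$ we have $\dot{\hat d}=-k\hat d$, $\mu\dot\alpha_{if}=-\tilde\alpha_i$ and
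\[
\dot z_i=-b_{i-1}z_{i-1}-\chi_i(z_i)+b_i(z_{i+1}+\tilde\alpha_{i+1})-\hat d_i ,
\]
with $z_{n+1}=\tilde\alpha_{n+1}=0$. A vector in the kernel of $DF(0)$ therefore has zero $\hat d$ and $\tilde\alpha$ components. Its $z$ component lies in the kernel of a matrix with symmetric part $-\operatorname{diag}\chi_i'(0)$, so it is zero too. $\diamond$

\section{Problem Description}
We ask how small a controller can make $\Lambda$, and when it can make the loop convergent. Two lemmas reduce the lower bounds to linear algebra. The first shows that a disturbance can switch the Jacobian while the controller state hardly moves.

\emph{Lemma-3}: Let $\Lambda\le\omega\in\R$. Suppose that $q=0$, or that $(x_0,\eta_0)$ is regular. Call a finitely supported probability measure $\nu$ on $\R^n$ \emph{balanced} if $\int g(x,\eta_0)\,d\nu=0$, which is no restriction for $q=0$. Then the family
\[
J_\nu=\int DF(x,\eta_0)\,d\nu,\qquad \nu\text{ balanced},
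\]
has growth at most $\omega$.

\textbf{Proof:} Fix balanced $\nu_1,\dots,\nu_j$. Let $M$ be the corresponding product in \eqref{growth} and $T=\sum t_i$. By continuity it suffices to treat a dense set of positive times $t_i$. If $q>0$, we may assume that $\nu_1$ is the point mass at $x_0$, by inserting a factor with zero time. Then $\det(I-M)$ is analytic in the times, and is nonzero when $t_1>0$ is small and the others vanish. So for $q>0$ we may assume that $I-M$ is invertible.

Divide $[0,T]$ into intervals of lengths $t_1,\dots,t_j$, and each interval into $h$ equal cells. In each cell of the $i$th interval, let $\xi_h(t)$ visit the atoms of $\nu_i$ for times proportional to their weights. Modify $\xi_h$ on a set of measure at most $1/h$ so that it is smooth, $T$-periodic and bounded independently of $h$. Apply the $C^1$ disturbance
\[
d_h=\dot\xi_h-P(\xi_h,\kappa(\xi_h,\eta_0)).
\]
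Then $Y=X-(\xi_h,\eta_0)$ obeys $\dot Y=H(\xi_h(t),Y)$, where
\[
H(\xi,Y)=F((\xi,\eta_0)+Y)-\big(P(\xi,\kappa(\xi,\eta_0)),0\big).
\]
On the $i$th interval the averaged equation is $\dot Y=\int H(\xi,Y)\,d\nu_i$. As $\nu_i$ is balanced, its time $T$ map $\Pi$ satisfies $\Pi(0)=0$ and $D\Pi(0)=M$.

Along averaged solutions starting near zero, the time integrals of $H(\xi_h,\cdot)$ and $D_YH(\xi_h,\cdot)$ converge uniformly to those of their averages. Apply Gronwall's inequality to the equation and then to its variational equation. It shows that the time $T$ maps $\Pi_h$ converge to $\Pi$ in $C^1$ on a ball about zero.

If $q=0$, then $Y_h=0$ is fixed by $\Pi_h$. If $q>0$, the map $Y\mapsto Y+(I-M)^{-1}(\Pi_h(Y)-Y)$ is a contraction of a small ball for large $h$, which gives fixed points $Y_h\to0$ of $\Pi_h$. In both cases we have periodic responses with monodromy matrices $D\Pi_h(Y_h)\to M$. Hence $\spr M\le e^{\omega T}$. $\diamond$

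The second lemma removes the rows of the Jacobian that depend on the controller. Those rows may be unbounded, and the family may be reducible.

\emph{Lemma-4}: Let $\mathcal A$ be a nonempty family of matrices of order greater than $m\ge1$, with growth at most $\omega$. Put $\pi v=(v_1,\dots,v_m)$. Suppose that every $J\in\mathcal A$ satisfies
\begin{equation}\label{hess}
\pi Jv=(L_J+S)\pi v+\beta_Jv_{m+1}e_m .
\end{equation}
Here $L_J$ is lower triangular, $\beta_J>0$, and $S$ is a fixed matrix with positive superdiagonal and zeros elsewhere.

a) There are a norm on $\R^m$ and a constant $C$ such that $\rho(L_J)\le C(1+\beta_J)$ for all $J\in\mathcal A$.

b) Let $\beta_J$ be constant, and let $L_h$ be a sequence of convex combinations of the $L_J$. If complex row vectors $y_h$ satisfy
\begin{equation}\label{pbh}
y_h\to y\ne0,\qquad ye_m=0,\qquad y_h(L_h+S)\to\sigma y,
\end{equation}
then $\operatorname{Re}\sigma\le\omega$.

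\textbf{Proof:} The sum of $S$ and a lower triangular matrix moves the first nonzero entry of a vector from position $i>1$ to position $i-1$. Hence any invariant subspace $W$ of such a sum satisfies
\begin{equation}\label{split}
\R^m=W\oplus Z_{\dim W}.
\end{equation}

Take the chain $V_j$ of Lemma-1 and put $W_j=\pi V_j$. Let $j_*$ be the first index with $W_{j_*}=\R^m$. We have $e_m\notin W_{j_*-1}$. Otherwise \eqref{hess} would make this proper subspace invariant under $L_J+S$, contrary to \eqref{split}. If $v\in V_{j_*-1}$ and $\pi v=0$, then \eqref{hess} now forces $v_{m+1}=0$. So there is a fixed row vector $K$ such that $c(v)=v_{m+1}-K\pi v$ vanishes on $V_{j_*-1}$. With $A=L_J+\beta_Je_mK+S$ we obtain
\[
\pi Jv=A\pi v+\beta_Jc(v)e_m ,
\]
and every $W_j$ is invariant under $A$.

For $1\le j\le j_*$ put $U_j=W_j\cap Z_{\dim W_{j-1}}$. By \eqref{split},
\[
W_j=\bigoplus_{i\le j}U_i,\qquad Z_{\dim W_{j-1}}=\bigoplus_{i\ge j}U_i ,
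\]
and $e_m\in U_{j_*}$. In this decomposition $A$ is block upper triangular. The matrix $A-S$ preserves each $Z_i$, so it is block lower triangular. Thus the blocks of $A$ above the diagonal are those of $S$ and do not depend on $J$. Denote the diagonal blocks by $A_j$.

The $U_j$ component of $\pi$ maps $V_j/V_{j-1}$ onto $U_j$. Give $U_j$ the quotient of the norm from Lemma-1. Lifting a unit vector $\xi\in U_j$ to a unit vector $v$ gives
\begin{equation}\label{step}
\|\xi+tA_j\xi+t\beta_Jc(v)e_m\|\le1+t\omega+o(t)
\end{equation}
as $t\downarrow0$, uniformly in $\xi$. Here $c(v)=0$ for $j<j_*$, and $|c(v)|$ is bounded independently of $\xi$ and $J$ for $j=j_*$. Therefore $\rho(A_j)\le\omega+C\beta_J$. Part a) follows by using the sum of the block norms and subadditivity of $\rho$.

For b), note that the block structure and \eqref{step} persist under convex combinations. Let $A^h$ correspond to $L_h$, so that $y_hA^h\to\sigma y$. Take the first $j$ for which $y$ is nonzero on $U_j$. The blocks above the diagonal are constant and $y_h\to0$ on the earlier subspaces. Hence $y_hA^h_j\to\sigma y$ on $U_j$. Choose a unit $\xi_h\in U_j$ which maximizes $|y_h\xi|$, with lift $v_h$. Applying $y_h$ to the vector in \eqref{step} and letting $t\downarrow0$ gives
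\[
\operatorname{Re}\frac{y_hA_j^h\xi_h+\beta_Jc(v_h)\,y_he_m}{y_h\xi_h}\le\omega .
\]
The denominator stays away from zero and $y_he_m\to0$. So the quotient tends to $\sigma$. $\diamond$

\subsection{Limits of Static Feedback and of DSC}
\textbf{Theorem 1}: If C1 fails, then $\Lambda=+\infty$ for every static controller and every symmetric controller. If C1 holds, some smooth static controller has $\Lambda<\infty$.

\textbf{Proof:} Let a static or symmetric controller have $\Lambda\le\omega<\infty$. In the symmetric case take $\eta_0=0$. The measure with equal weights at $x$ and $-x$ is then balanced, and $DF$ is even. In both cases Lemma-3 shows that $\{DF(x,\eta_0):x\in\R^n\}$ has growth at most $\omega$.

We use induction on $m\le n-1$. Suppose that $b_1,\dots,b_{m-1}$ are constant. Then \eqref{hess} holds with these numbers on the superdiagonal of $S$, with $\beta_J=b_m$, and with
\[
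L_J=(\partial_jf_i)_{i,j\le m}+x_{m+1}e_m\nabla b_m ,
\]
where $\nabla b_m$ is a row vector. Fix $x_1,\dots,x_m$, divide the bound in Lemma-4a by $|x_{m+1}|$, and let $x_{m+1}\to\pm\infty$. This gives $\rho(\pm e_m\nabla b_m)\le0$. The triangular matrix $e_m\nabla b_m$ therefore has zero diagonal. It is nilpotent with nonpositive measure, so it vanishes. Hence $b_m$ is constant. For $m=n-1$, Lemma-4a now gives C1.

Conversely, assume C1 and take $u=-f_n/b_n$. The closed loop Jacobian is $\operatorname{diag}(L(x),0)$ plus a constant matrix. Its measure is bounded above in a fixed norm, so $\Lambda<\infty$. $\diamond$

\textbf{Theorem 2}: The following statements are equivalent.
\begin{enumerate}
\item[(i)] Condition C2 holds.
\item[(ii)] For every $\lambda>0$, some smooth static controller makes the loop convergent with rate $\lambda$.
\item[(iii)] The infimum of $\Lambda$ over all controllers that are static or symmetric is $-\infty$.
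\end{enumerate}

\textbf{Proof:} Clearly (ii) implies (iii).

\emph{(iii) implies (i).} By Theorem 1, C1 holds. Fix its norm and $c_0\ge1$ with $\rho(L(x))\le c_0-1$, and put $a_i=c_0-\partial_if_i\ge1$. We first show that $a_{i+1}/a_i$ is bounded for each $i<m=n-1$.

Suppose that this ratio tends to infinity along points $x^h$. Put
\[
L_h=\Big(1-\frac1{a_i(x^h)}\Big)L(0)+\frac{L(x^h)}{a_i(x^h)} .
\]
Then $\rho(L_h)\le c_0$. Along a subsequence, the $i$th diagonal entry of $L_h$ has a finite limit $a$, and the next one tends to $-\infty$. For $s>c_0$, the resolvents $(sI-L_h)^{-1}$ have norm at most $1/(s-c_0)$. Fix a large $s$ and pass to a subsequence on which they converge to $R$. This matrix is lower triangular with nonnegative diagonal, and
\[
R_{ii}=1/(s-a),\qquad R_{i+1,i+1}=0 .
\]
With $S$ as in Theorem 1,
\[
H_h=(sI-L_h-S)^{-1}\to H=\sum_{j\ge0}(RS)^jR .
\]
Since $RZ_i\subset Z_{i+1}$ and $SZ_{i+1}\subset Z_i$, the upper right $i\times(m-i)$ block of $H$ vanishes. Its leading $i\times i$ block has trace at least $1/(s-a)-O(s^{-2})$, with a constant independent of the subsequence. For large $s$ this block has a nonzero eigenvalue $\sigma_0$. Pad a left eigenvector with zeros to obtain $yH=\sigma_0y$ and $ye_m=0$. Then $y_h=yH_h/\sigma_0$ tends to $y$, and
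\[
y_h(L_h+S)=sy_h-y/\sigma_0\to(s-1/\sigma_0)y .
\]
Apply Lemma-4b to the family used in Theorem 1. It gives $\Lambda\ge\operatorname{Re}(s-1/\sigma_0)$ for every static or symmetric controller. This number depends only on the plant, which contradicts (iii).

Thus $a_i\le Ca_j$ for $i\ge j$. Let $L^{(j)}(x)$ be the restriction of $L(x)$ to $Z_{j-1}$. Its measure is at most $c_0$, and its diagonal entries are $O(a_j)$. If $\|L^{(j)}\|/a_j$ were unbounded, the matrices $L^{(j)}/\|L^{(j)}\|$ would accumulate at a nonzero nilpotent matrix with nonpositive measure. This is impossible. Hence $|\partial_jf_i|\le C'a_j\le C''a_l$ for $l\le j\le i$, which is \eqref{C2} for large $c$.

\emph{(i) implies (ii).} Now put $a_j=c+1-\partial_jf_j\ge1$. For positive constants $k_i$, use the linear coordinates $z_1=x_1$, $z_{i+1}=x_{i+1}+k_iz_i$. Choose $u$ so that $\dot z_n=-k_nz_n$ when $d=0$. The disturbance remains additive in these coordinates. Without it,
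\[
\dot z_i=f_i+b_i(z_{i+1}-k_iz_i)+k_{i-1}\dot z_{i-1}\qquad(i<n),
\]
where $k_0=b_0=0$. Also $\partial f_i/\partial z_j=\partial_jf_i-k_j\partial_{j+1}f_i$. By \eqref{C2} and induction, the possibly nonzero entries in row $i<n$ of the Jacobian satisfy
\begin{gather*}
J_{i,i+1}=b_i,\qquad J_{ii}=c+1-a_i-b_ik_i+b_{i-1}k_{i-1},\\
|J_{ij}|\le C_ia_j\quad(j<i).
\end{gather*}
The constant $C_i\ge1$ depends only on the plant and on $k_1,\dots,k_{i-1}$. Put $C_n=1$, $\epsilon_1=1$ and $\epsilon_i=\epsilon_{i-1}/(nC_i)$. In the norm $\sum\epsilon_i|z_i|$, the measure of $J$ is the largest of the numbers
\[
J_{jj}+\sum_{i\ne j}\epsilon_i|J_{ij}|/\epsilon_j .
\]
For $j<n$, the terms with $i>j$ total at most $a_j$. So the number is at most
\[
c+1-b_jk_j+b_{j-1}(k_{j-1}+nC_j).
\]
For $j=n$ it equals $-k_n+nb_{n-1}$. Choose $k_1,\dots,k_n$ in turn so that all these bounds are at most $-\lambda$. The loop then contracts at rate $\lambda$ in a fixed norm. This gives \eqref{conv}, and uniform boundedness for bounded additive inputs. $\diamond$

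\textbf{Remark 1:} By Lemma-2, both lower bounds apply to the controller of \cite{rk} on odd plants with $x_d=0$ and odd tuning functions. These include the linear ones recommended there. If C1 fails, no choice of $\mu$, $k$ and such $\chi_i$ turns the tube estimate into convergence under all bounded disturbances. This does not contradict an estimate made on fixed compact sets. Our disturbances have bounded values and rates, but the bounds depend on the controller.

\subsection{A Necessary Feature of Dynamic Controllers}
The next result needs no symmetry and allows any controller order.

\textbf{Theorem 3}: Let $b_1$ be constant, and let $f_1'$ be bounded below but not above. If a controller \eqref{ctrl} makes the loop convergent, then there are $\eta_0,a\in\R^q$ such that $x\mapsto a^Tg(x,\eta_0)$ is nonconstant and bounded below. In particular, $g$ cannot be affine in $x$, whatever the output map $\kappa$.

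\textbf{Proof:} For $d=0$, apply \eqref{conv} to a solution and its time shifts. The solution tends to an equilibrium $(x_0,\eta_0)$, which is regular because $\Lambda<0$. Suppose that no $a$ has the stated property. The convex hull of $g(\R^n,\eta_0)$ contains zero. It must equal its linear span, since otherwise separation within that span would supply such an $a$. So it contains $-g(x,\eta_0)$ for every $x$. Every $x$ therefore carries weight at least $1/2$ in some balanced measure. It follows that $\int f_1'\,d\nu$ is unbounded above over balanced $\nu$. This contradicts Lemma-3 and Lemma-4a with $m=1$. $\diamond$

At $\eta_0$ the state $a^T\eta$ thus acts as a rectifier: it responds to $x$, but no value of $x$ makes it fall arbitrarily fast. The following design uses a state of this kind.

\subsection{Convergence With Observer Driven Gains}
Keep the observer \eqref{obs}, and put $p=(\tilde x,x_d,\dot x_d)$. The evolution of $p$ does not depend on the control. Add one state $r>0$, and let $\ell=\Gamma^{-1}(r)$, where $\Gamma$ is an increasing diffeomorphism of $(0,\infty)$. The controller is
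\begin{equation}\label{new}
\begin{split}
&z_1=w_1-x_d,\qquad z_{i+1}=w_{i+1}+k_i(\ell)z_i\quad(i<n),\\
&u=-k_n(\ell)z_n,\\
&\dot r=k\big(\gamma(p)-r\big)+\Gamma'(\ell)\,\psi(z,p,\ell).
\end{split}
\end{equation}
Its state is $\eta=(w,\ln r)\in\R^{n+1}$. The term $\psi$ will act only during an initial transient.

\textbf{Theorem 4}: For every plant \eqref{plant}, every $k>\lambda>0$ and every $\varepsilon\in(0,1]$, there are smooth functions $k_i,\Gamma,\gamma,\psi$ with the following property. For every reference in Assumption 2, the loop \eqref{plant}, \eqref{obs}, \eqref{new} is convergent with rate $\lambda$, and all its solutions satisfy
\begin{equation}\label{track}
\limsup_{t\to\infty}|x_1-x_d|\le\varepsilon+\frac{\sup|d_1|}{k}.
\end{equation}

\textbf{Proof:} We repeatedly use that a locally bounded function has a smooth majorant. On $[0,\infty)$ the majorant can be taken nondecreasing.

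\emph{Step 1: Scaled coordinates.} For $\ell\ge0$ put
\[
\tau=e^{-\ell}/4,\qquad \theta=\varepsilon e^{-\ell-2\tau}\le1 ,
\]
so that $\theta'/\theta=-1+2\tau$. Let $y_i=s_i(\ell)z_i$, where $s_1=e^{-\ell}$ and the other positive scales are chosen below. Then $y=T(\ell)(w-x_de_1)$ with $T$ lower triangular and invertible, and
\begin{equation}\label{ydyn}
\dot y=G(y,p,\ell)+\dot\ell\,N(\ell)y,\qquad N=T'T^{-1}.
\end{equation}
Put $\sigma_i=s_i/s_{i+1}$, and omit all terms with index $n+1$. From \eqref{obs} and \eqref{new},
\begin{align*}
G_i&=\phi_i+b_i(\sigma_iy_{i+1}-k_iy_i),\\
\phi_1&=s_1(f_1+b_1\tilde x_2+k\tilde x_1-\dot x_d),\\
\phi_i&=s_i(f_i+b_i\tilde x_{i+1}+k\tilde x_i)+k_{i-1}G_{i-1}/\sigma_{i-1},
\end{align*}
where $f_i,b_i$ are evaluated at $x=w+\tilde x$. As functions of $(y,p,\ell)$, both $\phi_i$ and $b_i$ involve only $y_1,\dots,y_i$ among the entries of $y$. They are determined by $s_1,\dots,s_i$ and $k_1,\dots,k_{i-1}$.

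The matrix $N$ is lower triangular. It has $N_{ii}=s_i'/s_i$, and $N_{ij}=s_iq_{ij}(\ell)$ for $j<i$, where $q_{ij}$ is determined by the scales and gains of index below $i$. This follows from
\[
\partial_\ell z_i=k_{i-1}'z_{i-1}+k_{i-1}\partial_\ell z_{i-1}.
\]

\emph{Step 2: Choice of the gains.} Make the following choices for $i=1,\dots,n$ in turn. If $i>1$, take $s_i=e^{-\ell}/E_i(\ell)$, with $E_i\ge1$ smooth, nondecreasing and at least $4n\max_{j<i}|q_{ij}|$. Next take a smooth $C_i(\ell)\ge1$ which bounds
\[
|\phi_i|,\quad|\nabla_y\phi_i|,\quad b_i,\quad1/b_i,\quad|\nabla_yb_i|
\]
for $|y|\le3$, $|p|\le\ell$. If $i>1$, require also $C_i\ge C_{i-1}^5\sigma_{i-1}$. Finally put
\[
M_i=C_i^4,\qquad k_i=13n(\lambda+1)C_i^7/\theta^2 .
\]
We have $N_{ii}\le-1$ and $|N_{ij}|\le\tau/n$ for $j<i$. Hence, for all $y$,
\begin{equation}\label{N}
y^TNy\le-(1-\tau)|y|^2 .
\end{equation}

Let $|y|\le3$, $|p|\le\ell$ and $|v|=1$. Bound each term containing $\sigma_i$ by means of $C_{i+1}$, and assign it to the index $i+1$. This gives
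\begin{align*}
y^TG&\le\sum\big(4C_i|y_i|-k_iy_i^2/C_i\big),\\
\sum M_iy_iG_i&\le\sum\big(4C_i^5|y_i|-C_i^3k_iy_i^2\big),\\
v^TD_yG\,v&\le\sum\big(2C_i|v_i|+C_i|y_i|\\
&\qquad\quad+C_ik_i|y_i||v_i|-k_iv_i^2/C_i\big).
\end{align*}
The mixed term is at most $k_iv_i^2/(2C_i)+C_i^3k_iy_i^2/2$. By Young's inequality and the choice of $k_i$,
\begin{align*}
4C_i|y_i|-k_iy_i^2/C_i&\le\theta^2/n-2y_i^2,\\
2C_i|v_i|-k_iv_i^2/(2C_i)&\le1/n-(\lambda+3)v_i^2,\\
5C_i^5|y_i|-C_i^3k_iy_i^2/2&\le1/n .
\end{align*}
Define $Q=v^TD_yG\,v+\sum M_iy_iG_i$. Summing over $i$ shows that, for $|y|\le3$ and $|p|\le\ell$,
\begin{equation}\label{frozen}
y^TG\le\theta^2-2|y|^2,\qquad Q\le-\lambda-1 .
\end{equation}

\emph{Step 3: Choice of the gain dynamics.} Define
\[
Q_1=v^TNv+\sum M_iy_i(Ny)_i+\tfrac12\sum M_i'y_i^2 .
\]
Take a smooth $A(\ell)\ge|N(\ell)|$ with $A\ge1+|Q_1|$ for $|y|\le1$, $|v|=1$. Put
\[
\Gamma(\ell)=\exp\Big(2k\int_0^\ell A\Big)-1 .
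\]
Take a smooth $\gamma(p)\ge1$ such that
\begin{equation}\label{gamma}
\frac{k\gamma(p)}{\Gamma'(\ell)}\ge\max\Big\{\frac2\tau\Big(1+\frac{|G|}\theta\Big),\ Q+\lambda+1\Big\}
\end{equation}
whenever $0\le\ell\le|p|$, $|y|\le3$ and $|v|=1$. This is possible because these variables range over a compact set when $p$ does. Finally put
\[
\psi=2\zeta(y)(2+|G|^2)/\tau ,
\]
where $\zeta\ge0$ is smooth, vanishes for $|y|\le2$ and equals one for $|y|\ge3$. Then $\dot\ell=\ell_+-\ell_-$, where
\begin{equation}\label{ell}
\ell_+=\frac{k\gamma}{\Gamma'}+\psi\ge0,\qquad 0\le\ell_-=\frac{k\Gamma}{\Gamma'}\le\frac1{2A}.
\end{equation}

\emph{Step 4: Boundedness and tracking.} Fix a bound for the initial state, $d$, $x_d$ and $\dot x_d$. The constants below depend only on this bound and the design. The signal $p$ is bounded, since $\dot{\tilde x}=-k\tilde x+d$. Whenever $|y|\ge\theta$,
\[
y^TG/|y|^2\le-1+\tau\ell_+/2 .
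\]
For $|y|\ge3$ this follows from the choice of $\psi$. For $|y|\le3$ it follows from \eqref{frozen} if $|p|\le\ell$, and from \eqref{gamma} otherwise. With \eqref{N} and \eqref{ell} we obtain, for $|y|\ge\theta$,
\begin{align}
\frac d{dt}\ln|y|&\le-\frac12-\Big(1-\frac{3\tau}2\Big)\ell_+\le-\frac{1+\psi}2,\label{dec1}\\
\frac d{dt}\ln\frac{|y|}\theta&\le-\frac12-\frac\tau2\ell_+\le-\frac12 .\label{dec2}
\end{align}
Put $y_*=\max(1,|y(t_0)|)$. By \eqref{dec1}, $|y|\le y_*$ and the ball $|y|\le1$ is invariant. Since $\psi$ vanishes on that ball, \eqref{dec1} also gives $\int\psi\,dt\le2\ln y_*$.

We have $\dot\ell\le\psi$ whenever $r\ge\sup_t\gamma(p(t))$, so $\ell$ is bounded above. Also $r\ge\min(1,r(t_0))$. Thus $X=(x,w,\ln r)$ stays in a fixed compact set and exists for all $t\ge t_0$. By \eqref{dec2}, $|y|\le\theta$ for all $t\ge t_1$, where $t_1-t_0$ is uniformly bounded. Then $|z_1|\le\varepsilon$, and \eqref{track} follows from $x_1-x_d=z_1+\tilde x_1$.

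\emph{Step 5: Contraction.} For $t\ge t_1$, $\psi$ vanishes near the solution. In the coordinates $(\tilde x,r,y)$ the variational equation is therefore triangular:
\begin{align*}
\delta\dot{\tilde x}&=-k\,\delta\tilde x,\qquad \delta\dot r=-k\,\delta r+O(|\delta\tilde x|),\\
\delta\dot y&=(D_yG+\dot\ell N)\,\delta y+O(|\delta\tilde x|+|\delta r|).
\end{align*}
The first two components decay at every rate below $k$. Let $\xi\ne0$ solve $\dot\xi=(D_yG+\dot\ell N)\xi$, and put $v=\xi/|\xi|$ and
\[
V=\ln|\xi|+\tfrac12\sum M_iy_i^2-\int_0^\ell A .
\]
Since $-2A\le Q_1-A\le-1$, equations \eqref{ydyn} and \eqref{ell} give
\[
\dot V=Q+\dot\ell\,(Q_1-A)\le Q-\ell_++1\le-\lambda .
\]
The last step uses \eqref{frozen} if $|p|\le\ell$, and \eqref{gamma} otherwise. The difference $V-\ln|\xi|$ is uniformly bounded. Hence $|\xi(t)|\le Ce^{-\lambda(t-s)}|\xi(s)|$ for $t\ge s\ge t_1$. As $k>\lambda$, variation of constants gives decay of $\delta y$ at rate $\lambda$.

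On the compact set of Step 4, the closed loop Jacobian and the derivatives of the coordinate changes are bounded. This covers the interval $[t_0,t_1]$, and so
\[
|\delta X(t)|\le Ce^{-\lambda(t-t_0)}|\delta X(t_0)| .
\]
Integration along the segment joining two initial states gives \eqref{conv}. $\diamond$

\textbf{Remark 2:} After the transient, the gains are driven by $p$ alone. Two trajectories with the same disturbance therefore come to use the same gains, and this makes Step 5 triangular. The argument relies on the exact model in \eqref{obs}. The gains are very large, and no robustness to model error or measurement noise is claimed.

\section{Examples}
The motor driven manipulator considered in \cite{rk} has $n=3$, constant $b_i$, linear $f_3$, and
\[
f_1=0,\qquad f_2=-c_1\sin x_1-c_2x_2
\]
with $c_1,c_2>0$. This odd plant and two modifications of it show the three possible cases.

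\emph{The original plant.} Here $L$ is bounded, so C2 holds. Static feedback attains every convergence rate.

\emph{Cubic drag.} Add $-x_2^3$ to $f_2$. Then C1 holds in the Euclidean norm, but C2 fails. At $(x_1,x_2)=(0,h)$,
\[
L+S=\begin{bmatrix}0&1\\-c_1&-a_h\end{bmatrix},\qquad a_h=c_2+3h^2 .
\]
The vectors $y_h=(1,1/a_h)$ satisfy \eqref{pbh} with $\sigma=0$. So every static or symmetric controller has $\Lambda\ge0$. The added term is dissipative, yet no such controller is convergent with any positive rate.

\emph{Cubic spring.} Add $-x_1^3$ to $f_2$ instead. Then $L$ is unbounded and has bounded diagonal, so its normalizations accumulate at a nonzero nilpotent matrix. Hence C1 fails, and $\Lambda=+\infty$ for all static laws and for DSC as in Lemma-2.

The same conclusion holds for $n=2$, $f_1=f_2=0$, $b_1=2+\cos x_1$ and $b_2=1$, because $b_1$ is not constant. For all four plants, Theorem 4 attains every rate.

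\section{Conclusion}
Under bounded disturbances of unknown size in every equation, the infimum of the worst Floquet exponent over static feedbacks is $+\infty$ if C1 fails, finite if only C1 holds, and $-\infty$ if C2 holds. For odd plants and zero reference, observer based DSC with odd tuning functions meets the same obstructions. Letting the observer drive one gain state removes them for every known smooth strict feedback plant. We have not determined the finite value in the middle case. When C2 fails, the least controller order which permits every rate lies between $1$ and $n+1$, and its exact value is also open.

\end{document}
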